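\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\TM}{\mathbb{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}
\title{\textbf{Minimax robust analyses for longitudinal clinical trials with missing, skewed and contaminated outcomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu et al.\ (2022) proved consistency and asymptotic normality of a robust estimator of the average treatment effect (ATE) under jump-to-reference imputation. Their theorems require symmetric errors in both the imputation and the analysis model, and they concern uncontaminated data. We keep their sequential linear imputation model and remove the symmetry and all conditions on an analysis model. The resulting estimator is consistent with one moment, asymptotically normal with two, and semiparametrically efficient with slightly more. It has the minimax finite-sample error under every moment order above one, even when an adversary rewrites some participants' records. We also determine what symmetry contributes. Symmetry in the control arm leaves the minimax rate unchanged. With symmetry in both arms, the heavy-tail term of the rate is multiplied by the difference between the arms' autoregressive coefficients. This term is caused by dropout alone and persists when all conditional outcome distributions are known.

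\noindent\textbf{keywords:} Adversarial contamination; control-based imputation; heavy tails; minimax rate; semiparametric efficiency.
\end{abstract}

\section{Introduction}

\subsection{Dropout and non-normal outcomes}

Participants who leave a longitudinal trial may lose the benefit of their treatment. Control-based imputation (Carpenter et al., 2013) reflects this by predicting their later outcomes from the control arm. We study the version that Liu et al.\ (2022) call jump-to-reference (J2R), in which a dropout has the future mean of a control participant with the same history. The target is a difference of means. A method that down-weights large observations therefore has to resist recording errors without discarding the contribution of a genuine long tail.

\subsection{Existing robust analyses}

Liu et al.\ (2022) fit weighted robust regressions visit by visit, impute conditional means, and apply another robust regression to the imputed final outcome. Their Theorems 1 and 2 give consistency and asymptotic normality even if the main effect of the covariates is misspecified. They assume symmetric imputation errors (condition C1) and a correct model for the treatment contrast. The error of the imputed outcome must be symmetric, independent of treatment given the covariates (C3), and have a density (C7). Second moments are also imposed (C4--C5). Their conclusion leaves asymmetric errors for future work.

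Liu et al.\ (2024) derive the nonparametric efficient influence function under J2R. Their estimators allow nonlinear regressions, but need positivity and rate conditions and have no guarantee against corrupted outcomes. Tang (2019) and Burger (2026) handle non-normal outcomes through parametric imputation models. Under missingness at random, Cantoni and de Luna (2018) construct bounded-influence estimators whose correction terms depend on the outcome distribution. Minimax rates under heavy tails and contamination are known for a single mean (Devroye et al., 2016; Lugosi and Mendelson, 2021; Oliveira et al., 2025), and Ma et al.\ (2024) treat departures from missingness completely at random. We know of no finite-sample minimax theory for the J2R effect.

\subsection{Our contribution: optimal inference with or without symmetry}

We prove consistency and asymptotic normality with no symmetry and no analysis model. These conclusions survive corruption of a number of records whose order cannot be increased. A further correction attains the semiparametric efficiency bound without a model for the error distributions or for dropout.

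We then find the minimax error. Suppose that the data have a bounded $q$th moment, $q>1$, and that at most $m$ of the $n$ records are corrupted. At confidence level $1-\delta$, put $L=\log(1/\delta)$ and $\eta=(m+L)/n$. Up to constants, the optimal errors are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Symmetry of the regression errors & Minimax error\\
\midrule
None & $\sqrt{L/n}+\eta^{1-1/q}$\\
Control arm & $\sqrt{L/n}+\eta^{1-1/q}$\\
Both arms, lag coefficients differing by at most $\Delta$ & $\sqrt{L/n}+\eta+\Delta\,\eta^{1-1/q}$\\
\bottomrule
\end{tabular}
\end{center}
The last line assumes bounded baseline covariates and at least two visits. The estimators use neither $q$ nor $\Delta$. Under symmetry, every regression coefficient can be estimated with error $\sqrt{L/n}+\eta$. The table shows that the ATE does not inherit this protection in general, because dropout can select one tail of an earlier outcome.

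Section \ref{sec:ex} gives a motivating example and Section \ref{sec:setup} defines the models. The estimator appears in Section \ref{sec:method} and its properties in Section \ref{sec:theory}. Section \ref{sec:concl} concludes. All proofs are in the supplementary material.

\section{A motivating example}\label{sec:ex}

Conditions on an imputed outcome can fail even when the observed outcomes are normal. Consider one visit and no covariates. Observed outcomes are $\mathcal N(0,1)$ under control and $\mathcal N(\mu,1)$ under treatment. Each is missing completely at random with probability $d\in(0,1/2)$. The correct imputed value is $0$, and the ATE is $(1-d)\mu$.

Apply Huber regression with a fixed tuning constant $l$ and score $\psi_l$ to the correctly imputed data. The control location tends to $0$. With $\varepsilon\sim\mathcal N(0,1)$, the treated location tends to the unique root $\gamma$ of
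\[
d\,\psi_l(-\gamma)+(1-d)\,\E\psi_l(\mu+\varepsilon-\gamma)=0 .
\]
Let $x_0$ solve $\E\psi_l(x_0+\varepsilon)=ld/(1-d)$. For $\mu\ge l+x_0$, substitution gives $\gamma=\mu-x_0$. The asymptotic bias is $d\mu-x_0$, which is unbounded in $\mu$.

This does not contradict Liu et al.\ (2022), since the imputed outcome is asymmetric and has an atom. Such atoms arise whenever participants miss the first visit, as 94 in each arm do in the CD4 data of that paper. We therefore place distributional restrictions on the observed outcomes only.

\section{Basic setup}\label{sec:setup}

A record $Z$ consists of covariates $X\in\mathbb R^p$ with first coordinate one, a treatment $A\in\{0,1\}$, observation indicators $R_1\ge\dots\ge R_t$, and outcomes $Y_1,\dots,Y_t$. We code $Y_s=0$ when $R_s=0$. The records $Z_1,\dots,Z_n$ are independent with law $P$, and $p,t$ are fixed. With $|\cdot|$ the Euclidean norm, write
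\[
H_s=(X^\top,Y_1,\dots,Y_s)^\top,\qquad N=|H_t|,\qquad U_s=H_{s-1}/|H_{s-1}|,\qquad I_{as}=\one(A=a)R_s .
\]
Note that $|H_s|\ge1$. The $L^q(P)$ norm is $\|\cdot\|_q$.

\subsection{Jump-to-reference estimand}

\begin{assumption}[Randomization and integrability]\label{a1}
$A$ is independent of $X$, the probability $\pi=\pr(A=1)\in(0,1)$ is known, and $\E N<\infty$.
\end{assumption}

Call an arm--visit pair $(a,s)$ \emph{linear} if $\E(I_{as}U_sU_s^\top)$ is positive definite and, for some $\theta_{as}$, the error $e_{as}=Y_s-H_{s-1}^\top\theta_{as}$ has mean zero given $H_{s-1}$ and $I_{as}=1$. Call it \emph{symmetric} if, in addition, this conditional distribution is symmetric about zero. The distribution may depend on the history in any other way.

\begin{assumption}[Linear imputation model]\label{a2}
Every control pair $(0,s)$ is linear.
\end{assumption}

We consider three nested models.
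\begin{itemize}
\item $\M_0$ consists of all laws satisfying Assumptions \ref{a1} and \ref{a2}.
\item $\M_1$ requires the control pairs to be symmetric. This is the imputation model of Liu et al.\ (2022).
\item $\M_2$ requires all pairs in both arms to be symmetric.
\end{itemize}
The \emph{modeled pairs} are the control pairs in $\M_0$ and $\M_1$, and all pairs in $\M_2$. Their coefficients are stacked in $\theta$, and $\vartheta$ denotes a generic value. No model is imposed on dropout.

Define $Y_s^*=R_sY_s+(1-R_s)H_{s-1}^{*\top}\theta_{0s}$, where $H_s^*=(X^\top,Y_1^*,\dots,Y_s^*)^\top$. Our target is
\[
\tau=\tau(P)=\E(Y_t^*\mid A=1)-\E(Y_t^*\mid A=0).
\]
It is the ATE under the identifying Assumptions 1 and 2 of Liu et al.\ (2022), namely ignorable dropout among controls and the J2R mean model.

Put $c_t(\vartheta)=1$ and $c_s(\vartheta)=\sum_{s'>s}c_{s'}(\vartheta)\vartheta_{0s'}[s]$ for $s<t$, where $\vartheta_{0s'}[s]$ is the coefficient of $Y_s$ in $\vartheta_{0s'}$. Let $f(\vartheta)=\sum_{s=1}^tf_s(\vartheta)$, with
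\begin{equation}\label{eq:f}
f_s(\vartheta)=\frac{AR_s}{\pi}\,c_s(\vartheta)\times
\begin{cases}
Y_s-H_{s-1}^\top\vartheta_{0s}&\text{in }\M_0,\M_1,\\
H_{s-1}^\top(\vartheta_{1s}-\vartheta_{0s})&\text{in }\M_2 .
\end{cases}
\end{equation}
A function written without its parameter is evaluated at $\theta$.

\begin{lemma}\label{lem:id}
In each of the three models, $\tau=\E f$.
\end{lemma}

Related closed forms are known for normal outcomes (Lu, 2014; Tang, 2015).

\subsection{Contamination}

The analyst receives records $Z_1',\dots,Z_n'$ of the same format, with $Z_i'\ne Z_i$ for at most $m$ indices. The indices and replacements may be chosen, possibly at random, after the whole sample is seen. Covariates, treatment labels and dropout times may all be changed. The upper bound $m$ is known and may be zero.

Throughout, $0<\delta\le1/20$ and
\[
L=\log(1/\delta),\qquad \eta=(m+L)/n,\qquad k=\lceil5(m+L)\rceil+t<n .
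\]
We write $\E_n$ and $\E_n'$ for averages over the original and the received records.

\section{Proposed robust method}\label{sec:method}

For a scalar, vector or matrix function $h$ of a record, define its trimmed mean $\TM h$ as follows. Discard the $k$ values $h(Z_i')$ of largest Euclidean norm, breaking ties by index. Sum the others and divide by $n$. The discarded fraction vanishes with $\eta$, which is why symmetry is not needed for consistency.

An outlying outcome becomes an outlying regressor at later visits. As in generalized M-estimation (Hampel et al., 1986), we limit its leverage, here by using the residual
\[
r_s(\beta)=(Y_s-H_{s-1}^\top\beta)/|H_{s-1}| .
\]
Let $\Psi(\vartheta)$ stack the vectors $I_{as}U_s\psi\{r_s(\vartheta_{as})\}$ over the modeled pairs. We take $\psi(x)=x$ in $\M_0$ and $\psi=\tanh$ in $\M_1$ and $\M_2$.

To gain efficiency we use further functions with mean zero. Let $b$ range over the functions $h\mapsto\cos(w^\top h)$ and $h\mapsto\sin(w^\top h)$ with $w$ rational, and let $\nu$ range over the rationals. Fix an enumeration $g_1(\vartheta),g_2(\vartheta),\dots$ of the functions $(A-\pi)b(X)$ together with, for each modeled pair,
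\[
I_{0s}\,b(H_{s-1})\,r_s(\vartheta_{0s})\quad\text{in }\M_0,\qquad
I_{as}\,b(H_{s-1})\,\frac{\sin\{\nu r_s(\vartheta_{as})\}}{1+\nu^2}\quad\text{in }\M_1,\M_2 .
\]
Set $K=\lceil\log n\rceil$ and $g=(g_1,\dots,g_K)^\top$. Below, $\partial$ is differentiation in $\vartheta$.

\begin{enumerate}
\item[\textbf{Step 1.}] Fit the sequential regressions. In $\M_0$, take
\[
\tilde\theta_{0s}=\{\E_n'(I_{0s}U_sU_s^\top)\}^{-1}\,\TM\big(I_{0s}U_sY_s/|H_{s-1}|\big).
\]
In $\M_1$ and $\M_2$, let $\tilde\theta_{as}$ minimize $\E_n'\{I_{as}\log\cosh r_s(\beta)\}$ over $\beta$.

\item[\textbf{Step 2.}] Compute $\tilde\tau=\TM f(\tilde\theta)$ and the estimated influence functions
\[
\tilde\zeta=\{-\E_n'\partial\Psi(\tilde\theta)\}^{-1}\Psi(\tilde\theta),\qquad
\tilde\varphi=f(\tilde\theta)-\tilde\tau+\{\TM\partial f(\tilde\theta)\}^\top\tilde\zeta .
\]

\item[\textbf{Step 3.}] Put $\tilde\xi_j=g_j(\tilde\theta)+\{\E_n'\partial g_j(\tilde\theta)\}^\top\tilde\zeta$ for $j\le K$, and compute
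\[
\tilde\kappa=\{\TM(\tilde\xi\tilde\xi^\top)+K^{-1}\I\}^{-1}\TM(\tilde\xi\tilde\varphi),\qquad
\hat\tau=\tilde\tau-\operatorname{clip}\{\tilde\kappa^\top\TM g(\tilde\theta)\},
\]
where clip is projection onto $[-\sqrt{L/n},\sqrt{L/n}]$.
\end{enumerate}
Any quantity that is not uniquely defined is set to zero.

\begin{remark}[The efficiency correction]
Step 3 adapts the classical use of many moment restrictions (Chamberlain, 1987; Newey, 1988; Brown and Newey, 1998). It includes covariate adjustment in the sense of Tsiatis et al.\ (2008), and Dai and M\"uller (2019) use a related correction with missing responses. Clipping ensures that $\hat\tau$ keeps the finite-sample guarantee of $\tilde\tau$.
\end{remark}

\section{Theoretical properties and minimax optimality}\label{sec:theory}

Each result concerns the version of the method built for the model in question. The $\M_0$ version is valid in all three models.

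\subsection{Consistency, asymptotic normality and efficiency}

In this subsection $P$ is fixed, while $m$, $\delta$ and the contamination may vary with $n$. Define
\[
\Gamma=-\E\partial\Psi,\qquad \zeta=\Gamma^{-1}\Psi,\qquad v=\E\partial f,\qquad \varphi=f-\tau+v^\top\zeta .
\]
The matrix $\Gamma$ is positive definite because $\psi'>0$. Let $F=1+|\Psi|+|f|$, with $|f|$ replaced by $\sum_s|f_s|$ in $\M_2$. Put $\gamma_q=(q-2)/(2q-2)$.

\begin{theorem}\label{thm:cons}
In each model, if $\eta\to0$, then $\tilde\tau$ and $\hat\tau$ converge in probability to $\tau$.
\end{theorem}

\begin{theorem}\label{thm:norm}
In each model, suppose either that $\|F\|_q<\infty$ for some $q\in[2,\infty)$ and $m+L=O(n^{\gamma_q})$, or that $F$ is bounded and $m+L=o(\sqrt n)$. Then
\[
\sqrt n(\tilde\tau-\tau)=\sqrt n\,\E_n\varphi+o_\pr(1)\xrightarrow{d}\mathcal N(0,\E\varphi^2),\qquad \TM\tilde\varphi^2\xrightarrow{\pr}\E\varphi^2 .
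\]
\end{theorem}

Take $m=0$ and fix $\delta$. In $\M_1$, Theorem \ref{thm:norm} asks only for $\E f^2<\infty$. This is a second moment for the imputed treated outcome minus its baseline prediction, the counterpart of C4--C5. All other conditions of Liu et al.\ (2022) on the analysis model are removed. In $\M_0$, symmetry of the imputation errors is removed too, provided that the normalized control residuals have a second moment.

Let $\xi_j=g_j+(\E\partial g_j)^\top\zeta$. Let $\varphi^*$ be $\varphi$ minus its $L^2(P)$ projection on the closed span of the $\xi_j$, and set $V=\E\varphi^{*2}$.

\begin{theorem}\label{thm:eff}
In each model, suppose that $\|F\|_q<\infty$ for some $q\in(2,\infty)$ and $\|N\|_{q'}<\infty$ for some $q'>1$. Let $L\to\infty$ and $m+L=O(n^\gamma)$ with $\gamma<\gamma_q$.
\begin{enumerate}
\item[(a)] We have $\sqrt n(\hat\tau-\tau)=\sqrt n\,\E_n\varphi^*+o_\pr(1)\xrightarrow{d}\mathcal N(0,V)$ and $\TM(\tilde\varphi-\tilde\kappa^\top\tilde\xi)^2\xrightarrow{\pr}V$.
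\item[(b)] Suppose also that each modeled error has an absolutely continuous conditional density $p_{as}(\cdot\mid H_{s-1})$, with Fisher information for location $\mathcal I_{as}(H_{s-1})$ satisfying $\E\{I_{as}|H_{s-1}|^2\mathcal I_{as}(H_{s-1})\}<\infty$. Then $V$ is the semiparametric efficiency bound for uncontaminated data: the limit law of every regular estimator is a convolution of $\mathcal N(0,V)$ with another law. In $\M_0$ and $\M_1$,
\begin{equation}\label{eq:V}
V=\V(f)-\frac{1-\pi}{\pi}\E\big[\{\E(f\mid X)\}^2\big]+\sum_{s=1}^tv_s^\top\big\{\E(I_{0s}W_sH_{s-1}H_{s-1}^\top)\big\}^{-1}v_s .
\end{equation}
Here $v_s$ is the block of $v$ for $\theta_{0s}$. The weight is $W_s=1/\V(Y_s\mid H_{s-1},I_{0s}=1)$ in $\M_0$ and $W_s=\mathcal I_{0s}(H_{s-1})$ in $\M_1$.
\end{enumerate}
\end{theorem}

No smoothness in the history is required. When the limiting variance is positive, Theorems \ref{thm:norm} and \ref{thm:eff} give valid Wald intervals from the contaminated data.

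\subsection{Finite-sample error}

Fix $q\in(1,\infty)$ and $B,\lambda>0$. Let $\Pc_j$ consist of the laws in $\M_j$ with $\|N\|_q\le B$ and
\begin{equation}\label{eq:eig}
\E(I_{as}U_sU_s^\top)\succeq\lambda\I\quad\text{for every modeled pair.}
\end{equation}
For $\Delta\in[0,1]$, let $\Pc_2(\Delta)$ consist of the laws in $\Pc_2$ for which $|X|\le B$ and each coefficient of an earlier outcome differs by at most $\Delta$ between $\theta_{1s}$ and $\theta_{0s}$, for every $s$.

We measure the tail of an integrable function $h$ by
\[
\Omega(h)=\sup\{\E(|h|\chi):0\le\chi\le1,\ \E\chi\le\eta\},\qquad
\omega(h)=\Omega(h)+\sqrt{L/n}\,\big\|\min\{|h|,\Omega(h)/\eta\}\big\|_2 .
\]
Thus $\Omega(h)$ is the contribution to $\E|h|$ of the largest fraction $\eta$ of its values. Oliveira et al.\ (2025) use a functional of this kind for a single mean.

\begin{theorem}\label{thm:upper}
There are $C,\eta_0>0$, depending only on $p,t,\pi,q,B,\lambda$, such that the following holds for $\eta\le\eta_0$. With probability at least $1-\delta$, under every contamination, the errors of both $\tilde\tau$ and $\hat\tau$ are at most
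\begin{enumerate}
\item[(a)] $C\{\sqrt{L/n}+\eta^{1-1/q}\}$, if $P\in\Pc_j$ and $j\in\{0,1,2\}$;
\item[(b)] $C\{\sqrt{L/n}+\eta+\Delta\eta^{1-1/q}\}$, if $P\in\Pc_2(\Delta)$;
\item[(c)] $C\{\sqrt{L/n}+\eta+\omega(f)\}$, if $P\in\M_j$ with $j\in\{1,2\}$, $\E N\le B$ and \eqref{eq:eig} holds.
\end{enumerate}
\end{theorem}

For a class $\Pc$, let $\Risk(\Pc)$ be the infimum of all $x$ for which some estimator has error at most $x$ with probability at least $1-\delta$, under every $P\in\Pc$ and every contamination.

\begin{theorem}\label{thm:minimax}
Let $B$ be large enough and $\lambda$ small enough, in terms of $p,t,\pi,q$. For $\eta\le\eta_0$,
\[
\Risk(\Pc_0)\asymp\Risk(\Pc_1)\asymp\sqrt{L/n}+\eta^{1-1/q}.
\]
If $t\ge2$, then also
\[
\Risk\{\Pc_2(\Delta)\}\asymp\sqrt{L/n}+\eta+\Delta\eta^{1-1/q}.
\]
The implied constants do not depend on $n,m,\delta$ or $\Delta$.
\end{theorem}

For $q\ge2$ and $m/n^{\gamma_q}\to\infty$, Theorem \ref{thm:minimax} gives $\sqrt n\,\Risk(\Pc_1)\to\infty$. So no estimator remains uniformly root-$n$ consistent under a larger order of corruption than Theorem \ref{thm:norm} allows. The same holds over $\Pc_2(0)$ when $m/\sqrt n\to\infty$.

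\subsection{The role of dropout under symmetry}

The last term in the rate for $\Pc_2(\Delta)$ does not depend on an unfavorable choice of outcome distribution. Fix any $P\in\M_2$. Let $\mathcal D(P)$ consist of the laws obtained by making some treated participants leave earlier, on the basis of their observed history and independent randomization. We require that at every visit and every history at least $7/8$ of those observed under $P$ remain observed. All laws in $\mathcal D(P)$ share the same covariate distribution and the same conditional outcome distributions.

\begin{theorem}\label{thm:local}
For every $P\in\M_2$, with $\Omega$ computed under $P$,
\[
\Risk\{\mathcal D(P)\}\ge\frac1{32}\max_s\Omega(f_s).
\]
If $\|F\|_2<\infty$ and $\eta$ is below a constant depending on $P$, then $\hat\tau$ has error at most $C_P\{\sqrt{L/n}+\eta+\max_s\Omega(f_s)\}$ with probability at least $1-\delta$, uniformly over $\mathcal D(P)$.
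\end{theorem}

Fix $\delta$, take $m=\lfloor\epsilon n\rfloor$, and let $n\to\infty$. The ratio $\Omega(h)/\eta$ stays bounded as $\eta\to0$ exactly when $h$ is essentially bounded. Hence \emph{a limiting error of order $\epsilon$ is attainable over $\mathcal D(P)$ if and only if every $f_s$ is essentially bounded}.

This condition holds when the covariates are bounded and the arms have the same lag coefficients. Theorem \ref{thm:norm} then gives asymptotic normality with only a first moment of the outcomes and with $o(\sqrt n)$ corrupted records. In contrast, take two visits, a standard normal $Y_1$, no dropout under $P$, and arms that differ only by $\Delta$ in the lag coefficient. Then $\Omega(f_2)\asymp\Delta\eta\sqrt{\log(1/\eta)}$, so an error of order $\epsilon$ is impossible even for known normal errors.

\section{Conclusion}\label{sec:concl}

Under the sequential linear imputation model, robust inference for the J2R effect needs neither symmetric errors nor an analysis model. Symmetry can lower the asymptotic variance. In the models considered, it improves the minimax rate only when it holds in both arms and their lag coefficients are close.

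Like Liu et al.\ (2022), we assume linear control regressions, monotone dropout and fixed dimension. We also use the allocation probability and a bound on the number of corrupted records. When their conditions on the imputed outcome do hold, their estimator exploits restrictions absent from our models and may have smaller variance. Our method depends on the origin and units of measurement, which should be prespecified. We have not optimized constants or studied numerical performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Brown, B.\ W.\ and Newey, W.\ K.\ (1998). Efficient semiparametric estimation of expectations. \emph{Econometrica} 66, 453--464.

Burger, D.\ A.\ (2026). Reference-based sensitivity analysis for bounded longitudinal outcomes. arXiv:2611.02642.

Cantoni, E.\ and de Luna, X.\ (2018). Robust semiparametric inference with missing data. arXiv:1803.08764.

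Carpenter, J.\ R., Roger, J.\ H.\ and Kenward, M.\ G.\ (2013). Analysis of longitudinal trials with protocol deviation. \emph{J.\ Biopharm.\ Statist.} 23, 1352--1371.

Chamberlain, G.\ (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J.\ Econometrics} 34, 305--334.

Chen, M., Gao, C.\ and Ren, Z.\ (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann.\ Statist.} 46, 1932--1960.

Dai, G.\ and M\"uller, U.\ U.\ (2019). Efficient estimators for expectations in nonlinear parametric regression models with responses missing at random. \emph{Electron.\ J.\ Statist.} 13, 3985--4014.

Devroye, L., Lerasle, M., Lugosi, G.\ and Oliveira, R.\ I.\ (2016). Sub-Gaussian mean estimators. \emph{Ann.\ Statist.} 44, 2695--2725.

Hampel, F.\ R., Ronchetti, E.\ M., Rousseeuw, P.\ J.\ and Stahel, W.\ A.\ (1986). \emph{Robust Statistics}. Wiley.

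Liu, S., Yang, S., Zhang, Y.\ and Liu, G.\ F.\ (2024). Multiply robust estimators in longitudinal studies with missing data under control-based imputation. \emph{Biometrics} 80. arXiv:2112.06000.

Liu, S., Zhang, Y., Golm, G.\ T., Liu, G.\ F.\ and Yang, S.\ (2022). Robust analyses for longitudinal clinical trials with missing and non-normal continuous outcomes. arXiv:2203.10561.

Lu, K.\ (2014). An analytic method for the placebo-based pattern-mixture model. \emph{Statist.\ Med.} 33, 1134--1145.

Lugosi, G.\ and Mendelson, S.\ (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann.\ Statist.} 49, 393--410.

Ma, T., Verchand, K.\ A., Berrett, T.\ B., Wang, T.\ and Samworth, R.\ J.\ (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Newey, W.\ K.\ (1988). Adaptive estimation of regression models via moment restrictions. \emph{J.\ Econometrics} 38, 301--339.

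Oliveira, R.\ I., Orenstein, P.\ and Rico, Z.\ F.\ (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

Oliveira, R.\ I., Rico, Z.\ F.\ and Thompson, P.\ (2026). Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.

Tang, Y.\ (2015). Short notes on maximum likelihood inference for control-based pattern-mixture models. \emph{Pharm.\ Statist.} 14, 395--399.

Tang, Y.\ (2019). A monotone data augmentation algorithm for longitudinal data analysis via multivariate skew-t, skew-normal or t distributions. arXiv:1906.04844.

Tsiatis, A.\ A., Davidian, M., Zhang, M.\ and Lu, X.\ (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials. \emph{Statist.\ Med.} 27, 4658--4677.

Tsybakov, A.\ B.\ (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

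van der Vaart, A.\ W.\ (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

von Bahr, B.\ and Esseen, C.-G.\ (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann.\ Math.\ Statist.} 36, 299--303.
\par}

\newpage
\begin{center}\Large\textbf{Supplementary material}\end{center}
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

Section \ref{s:pre} proves the identification formula and the auxiliary lemmas. Section \ref{s:asy} proves the asymptotic results, and Section \ref{s:fin} proves the finite-sample upper and lower bounds. The constant $C$ may change from line to line.

\section{Preliminary results}\label{s:pre}

\subsection{Proof of Lemma \ref{lem:id}}

If $R_s=1$, then $H_{s-1}^*=H_{s-1}$. Hence $Y_s^*=H_{s-1}^{*\top}\theta_{0s}+R_se_{0s}$ for every participant. Multiply by $c_s$ and sum over $s$. The recursion for $c_s$ cancels every $Y_s^*$ with $s<t$, leaving
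\[
Y_t^*=X^\top\beta_0+\sum_sc_sR_se_{0s}
\]
for a constant vector $\beta_0$. The first term has the same mean in both arms by randomization. The sum has mean zero among controls by Assumption \ref{a2}. This proves the claim in $\M_0$ and $\M_1$. In $\M_2$, use also $\E(I_{1s}e_{1s})=0$. \qed

\subsection{Trimmed means}

For $G\ge0$, let $S(G)$ be the sum of the $k$ largest values $G(Z_i)$, divided by $n$. This functional is subadditive, and $S(G)\le\E_nG$. Part (a) below is a version of the counting argument that compares trimming with truncation; see Lugosi and Mendelson (2021) and Oliveira et al.\ (2026).

\begin{lemma}\label{lem:trim}
The function $h$ in (a) and (b) may depend on the data.
\begin{enumerate}
\item[(a)] If $|h|\le M$ on a set $\mathcal E$ and at most $k-m$ of the $Z_i$ lie outside $\mathcal E$, then $|\TM h-\E_n(h\one_{\mathcal E})|\le4kM/n$.
\item[(b)] If $|h|\le G$, then $|\TM h-\E_nh|\le9S(G)$.
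\item[(c)] If $G$ is fixed, $\|G\|_q<\infty$ for some $q\in[1,\infty)$, and $k/n\to0$, then $S(G)=o_\pr\{(k/n)^{1-1/q}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $k$ received records lie outside $\mathcal E$, so every retained value has norm at most $M$. The $i$th summands of the two averages agree unless $i$ is corrupted, is trimmed, or has $Z_i\notin\mathcal E$. There are at most $2k$ such indices, and each contributes at most $2M/n$.

(b) Let $M$ be the $(k-m+1)$th largest $G(Z_i)$, and take $\mathcal E=\{G\le M\}$. Since $k\ge2m$, we have $kM/n\le2S(G)$. Also $\E_n(G\one_{\mathcal E^c})\le S(G)$. Apply (a).

(c) H\"older's inequality gives $S(G)\le(k/n)^{1-1/q}S(G^q)^{1/q}$. For every $x>0$, we have $S(G^q)\le kx/n+\E_n\{G^q\one(G^q>x)\}$. Let $n\to\infty$ and then $x\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $h$ be a fixed integrable function with at most $p+t$ coordinates. With probability at least $1-\delta/(2t+2)$, for all $\rho\ge0$, all $\tilde h$ with $|\tilde h-h|\le\rho N$, and all contaminations,
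\[
|\TM\tilde h-\E h|\le C\{\omega(h)+\rho\,\E N\}.
\]
Here $C$ depends only on $p$ and $t$.
\end{lemma}

\begin{proof}
Put $M_1=\Omega(h)/\eta$, $M_2=\E N/\eta$ and $\mathcal E=\{|h|\le M_1,\ N\le M_2\}$. We have $\pr(|h|>M_1)\le\eta$, since otherwise $\chi=\eta\one(|h|>M_1)/\pr(|h|>M_1)$ would contradict the definition of $\Omega$. With Markov's inequality, $\pr(\mathcal E^c)\le2\eta$. Taking $\chi=\one_{\mathcal E^c}/2$ gives $\E(|h|\one_{\mathcal E^c})\le2\Omega(h)$.

By the exponential Markov inequality, more than $k-m$ original records lie outside $\mathcal E$ with probability at most
\[
\exp\{2(e-1)(m+L)-4m-5L-t\}\le\delta^{3/2}e^{-t}\le\delta/(4t+4).
\]
Apply Bernstein's inequality to $N\one_{\mathcal E}$ and to each coordinate of $h\one_{\mathcal E}$. Outside a further event of probability $\delta/(4t+4)$,
\begin{align*}
|(\E_n-\E)(h\one_{\mathcal E})|&\le C\{\sqrt{L/n}\,\|h\one_{\mathcal E}\|_2+M_1L/n\}\le C\omega(h),\\
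\E_n(N\one_{\mathcal E})&\le\E N+C\{(M_2\E N\cdot L/n)^{1/2}+M_2L/n\}\le C\,\E N .
\end{align*}
Since $k/n\le C\eta$, Lemma \ref{lem:trim}(a) gives
\[
|\TM\tilde h-\E_n(\tilde h\one_{\mathcal E})|\le4k(M_1+\rho M_2)/n\le C\{\Omega(h)+\rho\,\E N\}.
\]
Finally, $|\E_n\{(\tilde h-h)\one_{\mathcal E}\}|\le\rho\,\E_n(N\one_{\mathcal E})$. Adding these bounds proves the lemma.
\end{proof}

\subsection{The sequential regressions}

Suppose $\E N\le B$ and \eqref{eq:eig} holds. Every law in our models satisfies these conditions for some $B$ and $\lambda$. For a modeled pair put $h_{as}=I_{as}U_sY_s/|H_{s-1}|$. Then $|h_{as}|\le N$ and
\begin{equation}\label{eq:h}
h_{as}=I_{as}U_sU_s^\top\theta_{as}+I_{as}U_sr_s(\theta_{as}).
\end{equation}
The last term has mean zero, so $|\theta_{as}|\le B/\lambda$. The function $f(\vartheta)$ is a polynomial in $\vartheta$ whose coefficients are bounded by $CN$. Therefore
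\begin{equation}\label{eq:poly}
|f(\vartheta)|+|\partial f(\vartheta)|+|\partial^2f(\vartheta)|\le CN\qquad\text{for }|\vartheta-\theta|\le1 .
\end{equation}

In $\M_0$, write $\Gamma_s=\E(I_{0s}U_sU_s^\top)$ and $\tilde\Gamma_s=\E_n'(I_{0s}U_sU_s^\top)$. When $\tilde\Gamma_s$ is invertible, \eqref{eq:h} gives
\begin{align}
\tilde\Gamma_s(\tilde\theta_{0s}-\theta_{0s})
&=(\TM h_{0s}-\E h_{0s})+(\Gamma_s-\tilde\Gamma_s)\theta_{0s}\label{eq:m0a}\\
&=\E_n\{I_{0s}U_sr_s(\theta_{0s})\}+(\TM h_{0s}-\E_nh_{0s})+O(m/n).\label{eq:m0b}
\end{align}

\begin{lemma}\label{lem:sym}
In $\M_1$ and $\M_2$, let $x\ge1$ and $(m+x)/n\le\eta_1$. With probability at least $1-e^{-x}$, under every contamination, $\tilde\theta$ is uniquely defined and $|\tilde\theta-\theta|\le C(\sqrt{x/n}+m/n)$. The constants $C,\eta_1>0$ depend only on $p,t,B,\lambda$.
\end{lemma}

\begin{proof}
Fix a modeled pair and omit its subscripts. Write $r=r_s(\theta_{as})$ and $M=2(B+B/\lambda)/\lambda$. Since $|r|\le N+B/\lambda$, we have $\pr(|r|>M)\le\lambda/2$. Hence $\E\{IUU^\top\one(|r|\le M)\}\succeq(\lambda/2)\I$. By symmetry, $\E(IU\tanh r)=0$.

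Both integrands are bounded, so contamination changes their averages by at most $2m/n$. By Hoeffding's inequality, with the stated probability and for all modeled pairs,
\[
\E_n'\{IUU^\top\one(|r|\le M)\}\succeq(\lambda/4)\I,\qquad
|\E_n'(IU\tanh r)|\le\rho:=C(\sqrt{x/n}+m/n).
\]
The map $\beta\mapsto r_s(\beta)$ is 1-Lipschitz. Thus the convex criterion in Step 1 has Hessian at least $\lambda'\I$ on the unit ball about $\theta_{as}$, where $\lambda'=\lambda/\{4\cosh^2(M+1)\}$. Choose $\eta_1$ so that $\rho<\lambda'$. The radial derivative is then positive at all distances in $(\rho/\lambda',1]$. So the minimizer exists, is unique, and lies within $\rho/\lambda'$ of $\theta_{as}$.
\end{proof}

\section{Asymptotic results}\label{s:asy}

Constants in this section may depend on $P$. Pointwise bounds involving $\tilde\theta$ are understood to hold on events whose probability tends to one.

\subsection{Proof of Theorem \ref{thm:cons}}

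In $\M_0$, equation \eqref{eq:m0a}, Lemma \ref{lem:trim}(b,c) with $q=1$, and the law of large numbers give $\tilde\theta\to\theta$ in probability. In the other models, use Lemma \ref{lem:sym} with $x=\sqrt n$. By \eqref{eq:poly} and Lemma \ref{lem:trim},
\[
|\tilde\tau-\E_nf|\le CS(N)+C|\tilde\theta-\theta|\,\E_nN=o_\pr(1).
\]
Finally, $\E_nf\to\tau$ and $|\hat\tau-\tilde\tau|\le\sqrt\eta$. \qed

\subsection{Proof of Theorem \ref{thm:norm}}

Define
\[
\rho_n=\sqrt n\,S(F)+S(N)+|\E_n\partial f-v| .
\]
The condition $k=O(n^{\gamma_q})$ is equivalent to $(k/n)^{1-1/q}=O(n^{-1/2})$. So Lemma \ref{lem:trim}(c) gives $\rho_n=o_\pr(1)$. For bounded $F$, use $S(F)\le Ck/n$ instead. In both cases $m=o(\sqrt n)$, and $S(F)\ge k/n\ge\max(m,1)/n$.

We first claim that
\begin{equation}\label{eq:lin}
\tilde\theta-\theta=\E_n\zeta+O_\pr\{S(F)\}=O_\pr(n^{-1/2}).
\end{equation}
In $\M_0$ this follows from \eqref{eq:m0b}, Lemma \ref{lem:trim}(b), $|h_{0s}|\le CF$, and $\tilde\Gamma_s-\Gamma_s=O_\pr(n^{-1/2})$. In the other models, Lemma \ref{lem:sym} gives the rate $O_\pr(n^{-1/2})$. There $\Psi$ and its first two derivatives are bounded, so
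\[
0=\E_n'\Psi(\tilde\theta)=\E_n\Psi-\Gamma(\tilde\theta-\theta)+O_\pr\{(m+1)/n\},
\]
which proves the claim.

By \eqref{eq:poly}, $|f(\tilde\theta)|\le F+C|\tilde\theta-\theta|N$. Lemma \ref{lem:trim}(b) gives
\[
\tilde\tau-\E_nf(\tilde\theta)=O_\pr\{S(F)+n^{-1/2}S(N)\}.
\]
Taylor's formula gives $\E_nf(\tilde\theta)=\E_nf+(\E_n\partial f)^\top(\tilde\theta-\theta)+O_\pr(1/n)$. With \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:lin2}
\sqrt n(\tilde\tau-\tau)=\sqrt n\,\E_n\varphi+O_\pr(\rho_n),
\end{equation}
and the central limit theorem applies.

For the variance, Lemma \ref{lem:trim}(b) and \eqref{eq:poly} give $\TM\partial f(\tilde\theta)-v=O_\pr(\rho_n)$. The first two derivatives of $\Psi$ are bounded in all three models, so $-\E_n'\partial\Psi(\tilde\theta)-\Gamma=O_\pr(n^{-1/2})$. Hence
\begin{equation}\label{eq:env}
|\tilde\zeta-\zeta|\le O_\pr(n^{-1/2})F,\qquad
|\tilde\varphi-\varphi|\le O_\pr(\rho_n)F+O_\pr(n^{-1/2})N,
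\end{equation}
where the random factors do not depend on the record. Moreover,
\begin{equation}\label{eq:N2}
n^{-1}\E_nN^2\le S(N)\,\E_nN=O_\pr(\rho_n).
\end{equation}
Thus $\E_n(\tilde\varphi-\varphi)^2=O_\pr(\rho_n)$ and $\E_n\tilde\varphi^2\to\E\varphi^2$ in probability. Since $\tilde\varphi^2\le O_\pr(1)(F^2+N^2/n)$, Lemma \ref{lem:trim} gives $\TM\tilde\varphi^2-\E_n\tilde\varphi^2=O_\pr\{S(F^2)+\rho_n\}=o_\pr(1)$. \qed

\subsection{Proof of Theorem \ref{thm:eff}(a)}

Call a quantity \emph{negligible} if it is $O_\pr(n^{-\epsilon})$ for some $\epsilon>0$. It remains negligible after multiplication by a power of $K$. The inequality of von Bahr and Esseen (1965) gives
\begin{equation}\label{eq:vbe}
\E|\E_nh-\E h|\le4\|h\|_x\,n^{-(1-1/x)}
\end{equation}
for scalar $h$ and $1\le x\le2$. By this inequality and Lemma \ref{lem:trim}(c), both $\rho_n$ and $S(F^2)$ are negligible.

Each $g_j$ satisfies $\E g_j=0$ and $|g_j|\le F$. Its first two derivatives are bounded by one, for all records and parameters. In particular, $|(\E_n-\E)\partial g|=O_\pr(\sqrt{K/n})$. Write $\xi=(\xi_1,\dots,\xi_K)^\top$. Lemma \ref{lem:trim}(b), Taylor's formula and \eqref{eq:lin} show that
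\begin{equation}\label{eq:g}
\sqrt n\{\TM g(\tilde\theta)-\E_n\xi\}=O_\pr(\sqrt K\rho_n).
\end{equation}
Also $|\xi_j|\le CF$ for all $j$, and $|\tilde\xi-\xi|\le O_\pr(\sqrt{K/n})F$ by \eqref{eq:env}.

Consider the products $\tilde\xi\tilde\xi^\top$, $\tilde\xi\tilde\varphi$ and $\tilde\varphi^2$. Each has norm at most $O_\pr(K)(F^2+N^2/n)$. In their trimmed means we make three replacements, each with negligible error.
\begin{enumerate}
\item Replace $\TM$ by $\E_n$, using Lemma \ref{lem:trim}(b) and \eqref{eq:N2}.
\item Remove the tildes, using \eqref{eq:env}, \eqref{eq:N2} and the Cauchy--Schwarz inequality.
\item Replace $\E_n$ by $\E$, applying \eqref{eq:vbe} with $x=\min(q/2,2)$ to the $O(K^2)$ entries, each bounded by $CF^2$.
\end{enumerate}
Let $\kappa_n=\{\E(\xi\xi^\top)+K^{-1}\I\}^{-1}\E(\xi\varphi)$. The matrix $\TM(\tilde\xi\tilde\xi^\top)$ is positive semidefinite, so both regularized inverses have operator norm at most $K$. Therefore $|\kappa_n|\le CK^{3/2}$ and $\tilde\kappa-\kappa_n$ is negligible. With \eqref{eq:g} and $\sqrt n|\E_n\xi|=O_\pr(\sqrt K)$, this yields
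\begin{equation}\label{eq:corr}
\sqrt n\,\tilde\kappa^\top\TM g(\tilde\theta)=\sqrt n\,\E_n(\kappa_n^\top\xi)+o_\pr(1).
\end{equation}

The deterministic vector $\kappa_n$ minimizes $\|\varphi-\kappa^\top\xi\|_2^2+|\kappa|^2/K$. Comparison with each fixed finitely supported $\kappa$ gives $\limsup_n\|\varphi-\kappa_n^\top\xi\|_2^2\le V$. By Pythagoras' theorem, $\kappa_n^\top\xi\to\varphi-\varphi^*$ in $L^2(P)$. These functions have mean zero, so \eqref{eq:corr} equals $\sqrt n\,\E_n(\varphi-\varphi^*)+o_\pr(1)$. It is bounded in probability, and $L\to\infty$. Hence clipping is inactive with probability tending to one. Subtracting from \eqref{eq:lin2} proves the expansion.

The same three replacements, followed by the replacement of $\tilde\kappa$ by $\kappa_n$, show that $\TM(\tilde\varphi-\tilde\kappa^\top\tilde\xi)^2-\|\varphi-\kappa_n^\top\xi\|_2^2$ is negligible. This proves consistency of the variance estimator. \qed

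\subsection{Proof of Theorem \ref{thm:eff}(b)}

We use the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23) in the following form. Suppose that a linear space of scores is generated by paths in the model that are differentiable in quadratic mean. Suppose that $\tau$ has derivative $\E(\varphi^*D)$ along the path with score $D$, and that $\varphi^*$ lies in the closure of this space. Then the limit law of every estimator regular along these paths is a convolution with $\mathcal N(0,\E\varphi^{*2})$. An asymptotically linear estimator with influence function $\varphi^*$ is regular and attains the bound.

\paragraph{(i) Scores.}
Factor $P$ into the successive conditional laws of $X,A,R_1,Y_1,\dots,R_t,Y_t$, treating the arms separately. Every mean-zero function in $L^2(P)$ is an orthogonal sum of increments, one per factor, each with conditional mean zero.

Let $\G$ be the closed span of the $g_j$. Trigonometric polynomials with rational frequencies are dense in $L^2$ of any finite measure on Euclidean space. Hence $\G$ is the orthogonal sum of all square-integrable functions of the following forms:
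\begin{itemize}
\item $(A-\pi)b(X)$, with $b$ arbitrary;
\item in $\M_0$, $I_{0s}b(H_{s-1})e_{0s}$, with $b$ arbitrary;
\item in $\M_1$ and $\M_2$, $I_{as}b(H_{s-1},e_{as})$ for a modeled pair, with $b$ odd in its last argument.
\end{itemize}
For the last form, approximate by trigonometric polynomials in $(H_{s-1},r_s)$ and take odd parts in $r_s$, which is a contraction by symmetry. In particular, the coordinates of $\zeta$ belong to $\G$.

Let $\mathcal H$ be the space of sums of bounded increments, subject to two restrictions. The increment for $A$ is zero. The increment for a modeled outcome is conditionally uncorrelated with its error in $\M_0$, and is even in its error in $\M_1$ and $\M_2$.

The space $\mathcal H$ is dense in the orthogonal complement $\G^\perp$ of $\G$ among mean-zero functions. Truncating and conditionally centering each increment proves this, except for modeled outcomes in $\M_0$. There, let $h$ satisfy $\E(h\mid H)=\E(he\mid H)=0$, where we condition on $I_{0s}=1$ and omit subscripts. Let $h_M$ be its centered truncation at $\pm M$, and use
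\[
h_M-b_M(H)\{\operatorname{sgn}e-\E(\operatorname{sgn}e\mid H)\},\qquad b_M(H)=\frac{\E(h_Me\mid H)}{\E(|e|\mid H)} .
\]
This function satisfies both constraints and is bounded, since $|b_M|\le2M$. On the set where $\E(e^2\mid H)^{1/2}\le M'\E(|e|\mid H)$, we have $|b_M|\le M'\E\{(h_M-h)^2\mid H\}^{1/2}$. Set the function to zero off this set. Letting $M\to\infty$ and then $M'\to\infty$ proves density.

Let $\ell$ stack the location scores $-I_{as}H_{s-1}(p_{as}'/p_{as})(e_{as}\mid H_{s-1})$. Each block is a square-integrable increment for its own factor. Integration by parts and orthogonality of different increments give
\begin{equation}\label{eq:ibp}
\E(g_j\ell)=-\E\partial g_j,\qquad \E(\zeta\ell^\top)=\I .
\end{equation}
Our scores are $D=h+d^\top\ell$, with $h\in\mathcal H$ and $d$ a constant vector.

\paragraph{(ii) Paths.}
For small $u$, multiply each factor of $P$ by one plus $u$ times its increment of $h$. Then translate each modeled outcome by $uH_{s-1}^\top d_{as}$. Use arbitrary versions of the factors at $P$-null histories, and call the resulting law $Q_u$.

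A bounded tilt and a translation with finite Fisher information are each differentiable in quadratic mean, and their scores add. The $L^2$ distance between $\sqrt{p_{as}}$ and its translate by $x$ is at most $|x|\mathcal I_{as}^{1/2}/2$. Dominated convergence therefore permits integration over the history. For a marginal density $p_u$ and a conditional density $\tilde p_u$, the identity
\[
\sqrt{p_u\tilde p_u}-\sqrt{p_0\tilde p_0}=(\sqrt{p_u}-\sqrt{p_0})\sqrt{\tilde p_u}+\sqrt{p_0}(\sqrt{\tilde p_u}-\sqrt{\tilde p_0})
\]
shows that scores also add across factors. Hence $Q_u$ is differentiable in quadratic mean with score $D$.

We modify $Q_u$ to control its moments. Let $\Lambda_s$ be the likelihood ratio of the data through visit $s$, equal to infinity on the singular part. Where densities satisfy $p_u>2p_0$, we have $p_u\le C(\sqrt{p_u}-\sqrt{p_0})^2$. Together with $P(\Lambda_s>2)\to0$, quadratic mean differentiability then gives $Q_u(\Lambda_s>2)=o(u^2)$. Define $P_u$ by forcing dropout after the first visit with $\Lambda_s>2$. Its total variation distance from $Q_u$ is $o(u^2)$, so it has the same score. It satisfies randomization and the conditional restrictions of the model, with coefficients $\theta+ud$. Positive definiteness persists for small $u$.

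The law $P_u$ is a sum of at most $t+1$ measures. Each is either dominated by $3P$, or is the image of such a measure under a map that ends the record after some visit $s$ and translates $Y_s$ as above. These maps increase $N$ by at most a constant factor. So $N$ is uniformly integrable along the path, and $P_u$ belongs to the model. In $\M_2$ the maps send $f$ to $\sum_{s'\le s}f_{s'}$, which is bounded in absolute value by $F$. In $\M_0$ and $\M_1$ the treated arm is subject only to bounded tilts. Thus $\sup_u\E_{P_u}f^2<\infty$ in all cases.

Now let $p_u$ be the density of $P_u$. The functions $f\sqrt{p_u}$ are bounded in $L^2$ and converge weakly to $f\sqrt{p_0}$. Writing $p_u-p_0=(\sqrt{p_u}+\sqrt{p_0})(\sqrt{p_u}-\sqrt{p_0})$ gives $\E_{P_u}f=\tau+u\E(fD)+o(u)$. By \eqref{eq:poly} and uniform integrability,
\[
\tau(P_u)=\E_{P_u}f(\theta+ud)=\tau+u\{\E(fD)+v^\top d\}+o(u).
\]

\paragraph{(iii) The efficient influence function.}
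By \eqref{eq:ibp} and $h\perp\G$, we have $\E(\zeta D)=d$ and $\E(\xi_jD)=0$. The derivative of $\tau$ is therefore $\E(\varphi D)=\E(\varphi^*D)$. Put $d^*=\E(\varphi^*\zeta)$. For every $j$,
\[
\E\{(\varphi^*-d^{*\top}\ell)g_j\}=\E(\varphi^*g_j)+(\E\partial g_j)^\top d^*=\E(\varphi^*\xi_j)=0 .
\]
So $\varphi^*-d^{*\top}\ell\in\G^\perp$, and $\varphi^*$ lies in the closure of the score space. The convolution theorem applies.

It remains to verify \eqref{eq:V}. In $\M_0$ and $\M_1$, the function $f$ vanishes among controls. The $\G^\perp$ component of $\varphi^*$ equals that of $f-\tau$, which is $f-\tau-(A-\pi)\E(f\mid X)/\pi$. Its variance gives the first two terms of \eqref{eq:V}.

The $\G$ component is $d^{*\top}\ell^\circ$, where $\ell^\circ$ is the projection of $\ell$ on $\G$. In $\M_0$ its blocks are $I_{0s}W_sH_{s-1}e_{0s}$, and in $\M_1$ it equals $\ell$. By \eqref{eq:ibp}, $\E(\varphi^*\ell^\circ)=\E(\varphi\ell^\circ)=v$. Thus $d^*=\{\E(\ell^\circ\ell^{\circ\top})\}^{-1}v$, which gives the last term. \qed

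\section{Finite-sample results}\label{s:fin}

\subsection{Proof of Theorem \ref{thm:upper}}

Suppose $\|N\|_q\le B$ and $|h|\le x+yN$ for constants $x,y\ge0$. H\"older's inequality gives $\Omega(h)\le x\eta+yB\eta^{1-1/q}$. Hence
\[
\min\{|h|,\Omega(h)/\eta\}\le x+y\min(N,B\eta^{-1/q}).
\]
The last minimum has $L^2$ norm at most $B$ if $q\ge2$, and at most $B\eta^{1/2-1/q}$ if $q<2$. Since $L/n\le\eta$,
\begin{equation}\label{eq:om}
\omega(h)\le x\{\sqrt{L/n}+\eta\}+2yB\{\sqrt{L/n}+\eta^{1-1/q}\}.
\end{equation}

In $\M_1$ and $\M_2$, apply Lemma \ref{lem:sym} with $x=L+\log2$. With probability at least $1-\delta/2$, we get $|\tilde\theta-\theta|\le C(\sqrt{L/n}+\eta)\le1$. By \eqref{eq:poly}, Lemma \ref{lem:dev} applies with $h=f$, $\tilde h=f(\tilde\theta)$ and $\rho=C|\tilde\theta-\theta|$. This proves (c) for $\tilde\tau$. On $\Pc_1$ and $\Pc_2$ we have $|f|\le CN$. On $\Pc_2(\Delta)$, definition \eqref{eq:f} gives $|f|\le C(1+\Delta N)$. Substitution in \eqref{eq:om} proves (a) for $j=1,2$, and (b).

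In $\M_0$, Hoeffding's inequality gives $\max_s|\tilde\Gamma_s-\Gamma_s|\le C(\sqrt{L/n}+m/n)\le\lambda/2$ with probability at least $1-\delta/2$. Apply Lemma \ref{lem:dev} with $\rho=0$ to each $h_{0s}$. Equations \eqref{eq:m0a} and \eqref{eq:om} yield
\[
|\tilde\theta-\theta|\le C\{\sqrt{L/n}+\eta^{1-1/q}\}\le1 .
\]
Applying Lemma \ref{lem:dev} to $f$ as before proves (a). The lemma has been used $t+1$ times, so the total failure probability is at most $\delta$.

All three bounds extend to $\hat\tau$ because $|\hat\tau-\tilde\tau|\le\sqrt{L/n}$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The next lemma collects standard two-point arguments; see Devroye et al.\ (2016) and Chen et al.\ (2018). We write TV for total variation distance and KL for Kullback--Leibler divergence.

\begin{lemma}\label{lem:two}
If $\mathrm{TV}(P,Q)\le\eta/8$ or $n\,\mathrm{KL}(P,Q)\le L/2$, then $\Risk(\{P,Q\})\ge|\tau(P)-\tau(Q)|/2$.
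\end{lemma}

\begin{proof}
Otherwise some estimator yields a test between $P$ and $Q$ whose two error probabilities sum to at most $2\delta$, under all contaminations.

For uncontaminated samples, this sum is at least $\exp\{-n\,\mathrm{KL}(P,Q)\}/2$ by the Bretagnolle--Huber inequality (Tsybakov, 2009, Chapter 2). Under the KL condition it is therefore at least $\sqrt\delta/2>2\delta$.

Under the TV condition, couple the two samples by independent maximal couplings. If $m\ge L$, the expected number of disagreements is at most $m/4$. With probability at least $3/4$, the adversary can then turn one sample into the other, so the sum is at least $3/4$. If $m<L$, the samples coincide with probability at least $\{1-L/(4n)\}^n\ge\sqrt\delta>2\delta$. Each case gives a contradiction.
\end{proof}

Let $P_0$ have independent random signs as non-intercept covariates, independent standard normal outcomes in both arms, and no dropout. Then $\theta=0$ and $\tau(P_0)=0$. Put $x=\eta/8$ and consider three pairs of laws.

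\paragraph{(i) A shift.}
Compare $P_0$ with the law that adds $y\in(0,1]$ to the treated outcome $Y_t$. The effects differ by $y$, while $\mathrm{KL}\le y^2/2$ and $\mathrm{TV}\le y$. Both laws are symmetric with zero lag coefficients. Taking $y=\sqrt{L/n}$ and $y=x$ gives a lower bound of order $\sqrt{L/n}+\eta$ for every class in the theorem.

\paragraph{(ii) A rare large response.}
Compare $P_0$ with the law that replaces the treated $Y_t$ by $x^{-1/q}$, independently with probability $x$. Both laws are in $\M_1$. Their distance in total variation is at most $x$, and their effects differ by $x^{1-1/q}$.

\paragraph{(iii) Selective dropout.}
Let $t\ge2$. Modify $P_0$ so that, in both arms, $Y_{t-1}$ equals each of $\pm x^{-1/q}$ with probability $x$ and is otherwise standard normal. In the treated arm, let $Y_t$ be $\Delta Y_{t-1}$ plus an independent standard normal error. Call this law $P$. Obtain $Q$ by making treated participants with $Y_{t-1}=x^{-1/q}$ miss the last visit.

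The two laws have the same symmetric conditional outcome distributions, and their lag coefficients differ between arms by at most $\Delta$. For both, $f=AR_t\Delta Y_{t-1}/\pi$. Thus
\[
\mathrm{TV}(P,Q)\le x,\qquad \tau(P)=0,\qquad \tau(Q)=-\Delta x^{1-1/q}.
\]

In all three constructions, $|X|=\sqrt p$ and $\|N\|_q$ is bounded in terms of $p,t,q$. On $\{I_{as}=1\}$, the measure of $H_{s-1}$ is at least $3/4$ times its counterpart under $P_0$. So \eqref{eq:eig} holds for small $\lambda$, and the laws belong to the required classes. Lemma \ref{lem:two} gives the lower bounds, and Theorem \ref{thm:upper} gives the upper bounds. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Fix $s$. The supremum defining $\Omega(f_s)$ is attained by a function $\chi$ of $|f_s|$ that equals one above a threshold, zero below it, and a constant at it. For one choice of sign, $\chi'=\chi\one(\pm f_s>0)/8$ satisfies
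\[
0\le\chi'\le1/8,\qquad \E\chi'\le\eta/8,\qquad |\E(f_s\chi')|\ge\Omega(f_s)/16 .
\]
By \eqref{eq:f}, $\chi'$ vanishes unless $I_{1s}=1$, and it is then a function of $H_{s-1}$ alone.

Draw a record from $P$ and mark it with conditional probability $\chi'$. Under $Q^-$, end a marked record just before visit $s$. Under $Q^+$, end it just after visit $s$. Given $H_{s-1}$ and $I_{1s}=1$, the mark is independent of the remaining record. All conditional outcome distributions are therefore unchanged, and $Q^\pm\in\mathcal D(P)$.

The two records differ only when marked, so $\mathrm{TV}(Q^+,Q^-)\le\eta/8$. On a marked record, $f$ equals $\sum_{s'\le s}f_{s'}$ under $Q^+$ and $\sum_{s'<s}f_{s'}$ under $Q^-$. Lemma \ref{lem:id} gives
\[
\tau(Q^+)-\tau(Q^-)=\E(f_s\chi').
\]
Lemma \ref{lem:two} now yields $\Risk\{\mathcal D(P)\}\ge\Omega(f_s)/32$.

For the upper bound, couple any $Q\in\mathcal D(P)$ with $P$ by ending records early. This cannot increase $N$, and it preserves \eqref{eq:eig} with $7\lambda/8$ in place of $\lambda$. The value of $|f|$ on the shortened record is at most the value of $\sum_s|f_s|$ on the original one. So $\omega(f)$ under $Q$ is at most $\sum_s\Omega(f_s)+\sqrt{L/n}\,\|F\|_2$, computed under $P$. Theorem \ref{thm:upper}(c) completes the proof. \qed

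\end{document}
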